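# Noisy Prices and Noisy Supply Make Exact Cloud Auctions Tractable for a Fixed Number of Resources

Claude

*Autonomous unpublished manuscript*

**Abstract.** Winner determination in a cloud auction with $m$ resources is a multidimensional knapsack problem. The known smoothed algorithms for it perturb all but one of its $m+1$ coefficient rows, and so rely on random noise in the users' demands. This work asks whether noise in the provider's supply can serve instead. We fix $m$ and let the demands be arbitrary. If the bid prices are independent with bounded densities, and all capacities are scaled by one independent random factor of bounded density, then the exact VCG auction runs in polynomial time with high probability. For $m\ge2$ its running time $T$ has polynomially bounded $\mathbb E[T^{1/(m-1)}]$, and no small-bid assumption is needed. Assuming $\mathrm{NP}\ne\mathrm{RP}$, we classify all choices of noisy prices, demand rows and capacities as tractable or intractable. In particular, for $m\ge 2$ neither price noise nor supply noise suffices alone. Finally, in the model with one supply factor, expected polynomial time is attainable for every fixed $m$ if and only if multiple-choice Subset Sum with target $Z$ has, for every $s>0$, a randomized algorithm running in time $Z^s$ times a polynomial.

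## I. Introduction

A cloud provider that assembles virtual machines (VMs) on demand sells $K$ types of resources in $D$ data centers. Users bid for bundles, and the provider selects the winners subject to $m=KD$ capacity constraints. The VCG auction is truthful and maximizes social welfare, but it needs exact solutions of this NP-hard problem.

Zhang, Wu, Li and Lau [1] approach the difficulty through smoothed analysis. They perturb the prices and $m-1$ of the demand rows, and solve the perturbed problem by enumerating Pareto optimal allocations. Their mechanism is designed to be truthful and $(1-\epsilon)$-optimal in expectation when bids are small. The capacities are never perturbed. In their simulations, however, the task sizes come from a cluster trace, while the prices and the *capacities* are scaled by random factors.

The second description fits a cloud market well. Demands are discrete and highly structured, whereas valuations and spare capacity fluctuate. It also raises a question: **can noise in the supply replace noise in the demands?** This work answers the question for a fixed number of resources, in three steps.

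*First*, we show that it can when the prices are noisy too. One random number, scaling all capacities, replaces the noise in all the demand rows. The Pareto set may still be exponentially large. However, the optimal allocation changes only polynomially often in expectation as the supply grows, so a random supply is usually far from every change. This yields an exact VCG auction that runs in polynomial time with high probability, and in expected polynomial time for two resources (Theorems 2 and 3).

*Next*, we determine which other choices of noisy data would work, assuming $\mathrm{NP}\neq\mathrm{RP}$ (Theorem 1). The main hardness step is that Subset Sum with worst-case numbers remains NP-hard at a uniformly random target, with an exponential gap (Theorem 4).

*Finally*, we ask whether high probability can be improved to expectation for more resources, when all capacities share one random factor. We give reductions in both directions between this question and the worst-case pseudopolynomial complexity of multiple-choice Subset Sum (Theorem 5). For example, expected polynomial time with three resources would solve Subset Sum with target $Z$ in randomized time $\sqrt Z$ times a polynomial.

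Throughout, noise is part of the instance, and welfare is measured on the realized prices and capacities. Noise is used only to bound the running time.

Sec. II reviews related work and Sec. III defines the model. Sec. IV designs the auction, Sec. V proves its limits, and Sec. VI concludes.

## II. Related Work

Smoothed analysis was introduced by Spielman and Teng [2]. Beier and Vöcking [3] show that the Nemhauser–Ullmann knapsack algorithm [4] takes expected polynomial time on perturbed inputs. In [5] they relate smoothed complexity to pseudopolynomial complexity, using adaptive rounding of the perturbed coefficients. Their paper is the closest to ours. We borrow its notion of tractability and its rounding loop, but apply the loop to coefficients that carry no noise.

The smoothed number of Pareto optima is bounded by Beier *et al.* [6], Röglin and Teng [7], Moitra and O'Donnell [8], and Brunsch and Röglin [9]. These bounds allow one adversarial criterion. For multidimensional knapsack with arbitrary binary-encoded data, they therefore require $m$ of the $m+1$ rows to be perturbed, as in [1]. We require one row and one scalar. Random right-hand sides have been used for linear programming by Kelner and Spielman [10]. Oertel *et al.* [11] study the sparsity and proximity of integer optima for typical right-hand sides. We are not aware of earlier work on exact integer optimization that combines noise in the objective and the right-hand side with an adversarial constraint matrix.

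In mechanism design, Dughmi and Roughgarden [12] turn objective perturbations into truthful-in-expectation mechanisms, and Lavi and Swamy [13] obtain such mechanisms from linear programs. Dobzinski and Nisan [14] and Krysta *et al.* [15] give truthful approximation schemes for one good and for a fixed number of goods, respectively. These mechanisms approximate the welfare on worst-case inputs. Ours attains it exactly and has a smoothed time bound.

Our reductions draw on three known ideas. Covering the digits of an arbitrary target is in the spirit of the reduction from Set Cover to the covering radius of a code [16]. Complementary demand rows are standard in hardness proofs for two-dimensional knapsack [17]. Splitting numbers into digits and guessing the carries appears in [18]. Pseudopolynomial lower bounds for Subset Sum and multidimensional knapsack have been derived from the Strong Exponential Time Hypothesis [19], [20]. Recent preprints report that even the Exponential Time Hypothesis is false [21], [22], and we use neither hypothesis.

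## III. System Model

### A. Cloud Resource Auction

We use the auction of [1]. There are $N$ bids, partitioned into the nonempty bid sets $\mathcal B_1,\dots,\mathcal B_W$ of $W$ users. A *resource* $j\in[m]$ is a resource type in one data center, and has capacity $c_j$. **The number $m$ is a constant throughout.** Bid $i$ offers a price $b_i$ and demands $R_i^j$ units of resource $j$. We call $R^j=(R_i^j)_{i\in[N]}$ a *demand row*.

An *allocation* is a vector $x\in\{0,1\}^N$ that accepts at most one bid of each user. Let $X$ be the set of allocations. The social welfare maximization problem is

$$\text{maximize } b\cdot x \quad\text{over}\quad F(c)=\{x\in X: R^j\cdot x\le c_j\ \ \forall j\in[m]\}. \tag{1}$$

After scaling, and deleting bids that can never fit, all data lie in $[0,1]$.

A *noise pattern* declares each of the $2m+1$ objects $b,R^1,\dots,R^m,c_1,\dots,c_m$ to be *adversarial* or *noisy*. An adversary first chooses rational entries for the adversarial objects. It also chooses, for each entry of a noisy object, a density on $[0,1]$ bounded by $\phi$. The noisy entries are then drawn in one of two ways:

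- Under *independent shocks*, they are all independent.
- Under a *common shock*, all noisy capacities equal one random variable $t$, and everything else is independent.

Since each row can be rescaled separately, a common shock multiplies arbitrary nominal capacities by the same random factor. Our results cover both types of shock unless we specify one.

In the **price–supply pattern**, the prices and all capacities are noisy, and all demands are adversarial.

**Table I. Notation**

| Symbol | Meaning |
|---|---|
| $L$ | $N$ plus the encoding length of the adversarial data |
| $\mathrm{poly}$ | a polynomial in $L$ and $\phi$, which may depend on $m$ |
| $U$, $u$ | the resources with adversarial demands, and their number |
| $I$ | the resources in $U$ with noisy capacity |
| $\mathbf 1_I$ | the indicator vector of $I$ |
| $x^*(c)$ | the optimum of (1), when it is unique |

### B. Goals of Mechanism Design

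We seek (i) *truthfulness* in dominant strategies, (ii) *exactly optimal social welfare*, and (iii) *computational efficiency* in the following sense.

Algorithms run on a random-access machine with logarithmic cost and read the bits of noisy numbers on demand. An algorithm may toss coins. For almost every outcome of the noise, it must solve (1) with probability at least $9/10$ over its coins.

**Definition (Efficiency).** Let $0<\alpha\le1$. An algorithm with running time $T$ is *$\alpha$-efficient* for a pattern if $\mathbb E[T^\alpha]\le\mathrm{poly}$ for all choices of the adversary. A pattern is *tractable* if it has an $\alpha$-efficient algorithm for some $\alpha>0$.

This is the notion of smoothed polynomial time used in [5]. By Markov's inequality, an $\alpha$-efficient algorithm stops within $\delta^{-1/\alpha}\,\mathrm{poly}$ steps with probability at least $1-\delta$. The case $\alpha=1$ is expected polynomial time.

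**Theorem 1.** *For fixed $m$, a noise pattern is tractable if*

*(a) all demand rows are noisy, or*

*(b) the prices are noisy, and at most one resource has both adversarial demands and an adversarial capacity.*

*If $\mathrm{NP}\neq\mathrm{RP}$, no other pattern is tractable.*

The proof, in Appendix F, combines the results of the next two sections. The tractable patterns with $u\le1$ are covered by earlier work [5], [7], [9]. Those with $u\ge2$ are new.

## IV. Auction Design

In this section the pattern satisfies (a) or (b) of Theorem 1.

Enumerating the Pareto set with respect to the price and all demands fails already for $u=2$. Give each user one bid, with demands proportional to $(2^{i-1},2^N-2^{i-1})$ and a price in $[1-\frac1{2N},1]$. An allocation dominating $x$ needs at least as many bids to match the price of $x$, and at most as many to stay within its loads. Both loads must then equal those of $x$, so it is $x$ itself. Every feasible allocation is thus Pareto optimal.

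We instead round all but one of the adversarial rows and keep a separate Pareto list for each rounded load. We refine the rounding until the optimum of the rounded problem is feasible.

### A. An Exact Algorithm for the Rounded Problem

If $u\ge1$, choose $j_0\in U$ such that $J=U\setminus\{j_0\}$ is contained in $I$. Let $\prec$ order the allocations by increasing $R^{j_0}\cdot x$. If $u=0$, let $J=\emptyset$ and let $\prec$ order them by decreasing $b\cdot x$. In all orders below, ties are broken lexicographically.

**Definition (Pareto list).** Given a strict total order $\prec$, an allocation $y$ *dominates* $x$ if $y\prec x$, $b\cdot y\ge b\cdot x$, and $R^j\cdot y\le R^j\cdot x$ for every noisy row $R^j$. We write $\mathrm{Par}(S,\prec)$ for the set of undominated elements of $S$.

We use the following published bounds.

**Proposition 1** ([9, Theorem 4] and [6]). *Fix a set $S\subseteq\{0,1\}^N$ and one arbitrary objective on $S$. Add $d\geq1$ linear objectives whose coefficients are independent, with densities on $[-1,1]$ bounded by $\phi$. For constant integers $d$ and $r$, the $r$th moment of the number of Pareto optima is $O((N^{2d}\phi^{d(d+1)})^r)$. For $d=1$, the expectation is $O(N^2\phi)$.*

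We always take the rank in a total order as the arbitrary objective.

In *stage $k$*, replace $R_i^j$ by $\tilde R_i^j=2^{-k}\lfloor2^kR_i^j\rfloor$ for each $j\in J$. Let $F_k$ be the resulting feasible set and let $\eta_k=N2^{-k}$. Since $J\subseteq I$,

$$F(c)\subseteq F_k\subseteq F(c+\eta_k\mathbf 1_I). \tag{2}$$

Write $\tilde R_i=(\tilde R_i^j)_{j\in J}$ and $\Gamma_k=\{0,2^{-k},2\cdot2^{-k},\dots,1\}^J$. For $z\in\Gamma_k$, let $S(w,z)$ consist of the allocations that serve only users among $1,\dots,w$ and satisfy $\sum_ix_i\tilde R_i=z$. Set

$$\mathcal P(w,z)=\mathrm{Par}(S(w,z),\prec).$$

Lists indexed outside $\Gamma_k$ are empty. The only nonempty list with $w=0$ is $\mathcal P(0,0)=\{0\}$.

**Lemma 1.** *The list $\mathcal P(w,z)$ is the set of undominated elements of*

$$\mathcal P(w-1,z)\ \cup\ \bigcup_{i\in\mathcal B_w}\big(\mathcal P(w-1,z-\tilde R_i)+e_i\big), \tag{3}$$

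*where $e_i$ is the $i$th unit vector. Some maximizer of $b\cdot x$ over $F_k$ belongs to $\bigcup_z\mathcal P(W,z)$.*

The proof is given in Appendix A.

### B. The Adaptive Allocation Algorithm

**Algorithm steps.** By (2), a maximizer over $F_k$ that lies in $F(c)$ solves (1). The following algorithm therefore never returns a wrong answer.

> **Algorithm 1: The Exact Algorithm for (1)**
>
> **Input:** $b,R,c$. **Output:** an optimal allocation.
>
> 1. For $k=1,\dots,N$:
>    - compute all lists $\mathcal P(w,z)$ of stage $k$ using (3);
>    - choose $x\in F_k\cap\bigcup_z\mathcal P(W,z)$ with maximum $b\cdot x$;
>    - if $x\in F(c)$, return $x$.
> 2. Solve (1) by exhaustive search.

**Analysis.** The key property is that a little extra supply rarely changes the optimum. When prices are noisy, all values $b\cdot x$ are almost surely distinct, so $x^*(c')$ is defined for every $c'\ge0$. Let $\xi$ denote the prices together with the noisy demand rows, and define

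$$f_\eta(\xi)=\Pr\big[x^*(c+\eta\mathbf 1_I)\notin F(c)\ \big|\ \xi\big].$$

**Lemma 2.** *If the prices are noisy, then $(\mathbb E f_\eta^2)^{1/2}\le\eta\cdot\mathrm{poly}$ for every $\eta>0$. In the price–supply pattern, $\mathbb Ef_\eta=O(mN^2\phi^2\eta)$, with an absolute implied constant.*

The proof is given in Appendix B. Under a common shock, the idea is that the adversarial rows with noisy capacity matter only through their largest load. That maximum is a single criterion, and Proposition 1 allows one criterion to be nonlinear.

Stage $k$ has about $2^{k(u-1)}$ grid points, and is reached with probability at most $2^{-k}\,\mathrm{poly}$. These two rates give the exponent in the next theorem.

**Theorem 2.** *For fixed $m$ and any pattern satisfying (a) or (b) of Theorem 1, Algorithm 1 is deterministic, solves (1) exactly, and is $\alpha$-efficient with*

$$\alpha=\frac1{\max\{1,u-1\}}.$$

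The proof is given in Appendix C.

For the price–supply pattern with $m\ge2$, the algorithm thus stops within $\delta^{-(m-1)}\,\mathrm{poly}$ steps with probability at least $1-\delta$. Theorem 2 also gives expected polynomial time with *two* unperturbed demand rows, provided that the prices, the other rows and one of those two capacities are noisy. The analysis in [1] allows one unperturbed row.

### C. The Truthful VM Auction

A user values a bundle at the largest valuation among its true bids that the bundle covers, and at zero if there is none. Let $\mathrm{OPT}$ be the optimum of (1), and let $\mathrm{OPT}_{-w}$ be the optimum without user $w$.

> **Algorithm 2: The Auction Mechanism**
>
> 1. Compute an optimal allocation $x$ by Algorithm 1.
> 2. For each user $w$, compute $\mathrm{OPT}_{-w}$ by Algorithm 1.
> 3. Allocate according to $x$, and charge user $w$ the amount $\mathrm{OPT}_{-w}-\sum_{i\notin\mathcal B_w}b_ix_i$.

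Each payment is output as a signed sum of bid prices. On rational inputs all comparisons are exact, so the mechanism is defined for every rational report.

**Theorem 3.** *Algorithm 2 is truthful, individually rational and welfare-optimal, and its payments are nonnegative. If $m$ is fixed and the input follows a pattern satisfying (a) or (b), its running time obeys the bound of Theorem 2.*

*Proof.* This is the usual VCG argument. Whatever $w$ reports, its utility is its true value plus the others' accepted prices, minus $\mathrm{OPT}_{-w}$. Replace its bundle by the best true bid that the bundle covers, if any. The result is feasible under truthful reporting. Hence its utility is at most the truthful utility $\mathrm{OPT}-\mathrm{OPT}_{-w}$, which is nonnegative. Its payment is nonnegative because the others' accepted bids are feasible without $w$.

Each of the $W+1$ calls receives an instance of the same pattern. The time bound follows from Theorem 2 and $(\sum_iT_i)^\alpha\le\sum_iT_i^\alpha$. ∎

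A provider can create a common shock itself by withholding a uniformly random fraction in $[0,\epsilon]$ of its supply, independently of the bids. This factor has density $1/\epsilon$. The auction remains truthful for every draw, and is optimal for the supply offered.

## V. Performance Limits

### A. Supply Noise Alone

For a multiset $A$ of integers, let $\Sigma(A)$ be its set of subset sums.

**Theorem 4.** *Fix $0<\gamma<1$. Given an even integer $H$ and a multiset $A$ of $N$ positive integers, each at most $H/N^{1-\gamma}$, it is NP-hard to distinguish between the following cases:*

- *(Yes) $\Sigma(A)$ contains every integer in $[H/2,H]$.*
- *(No) $|\Sigma(A)|\le 2^{-N^{1-\gamma}}H$.*

The proof is given in Appendix D.

A uniformly random capacity in $[H/2,H]$, rounded down, can always be filled exactly in the first case, and almost never in the second. Supply noise alone therefore leaves (1) hard. This holds with one resource, one bid per user, prices equal to demands, and bids that are a vanishing fraction of the capacity.

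### B. Expected Running Time

In *multiple-choice Subset Sum* (MSS), we are given a target $Z\geq1$ and $n$ lists of integers in $[0,Z]$. The question is whether one entry can be chosen from each list so that the entries sum to $Z$. Subset Sum is the case of lists $\{0,a_i\}$.

Let $\sigma$ be the infimum of all $s>0$ for which MSS has a bounded-error randomized algorithm running in time $Z^s$ times a polynomial in the input length. The polynomial may depend on $s$. Dynamic programming gives $\sigma\le1$, and we know of no better bound.

**Lemma 3.** *Fix an integer $h\ge1$ and put $Q=\lfloor Z^{1/h}\rfloor+1$. From an MSS instance with $n$ lists, one can construct in polynomial time at most $n^h$ auctions. Each has $n$ users, $h+1$ resources, nonnegative integer demands, and integer capacities in $[0,nhQ]$. The instance is solvable if and only if one of these auctions has a feasible allocation serving all $n$ users.*

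The proof is given in Appendix E.

**Theorem 5.** *Fix $m\ge2$ and $0<\alpha\le1$, and consider the price–supply pattern.*

*(i) If it has an $\alpha$-efficient algorithm under a common shock, then $\sigma\le\dfrac1{\alpha(m-1)}$.*

*(ii) If $\sigma<\dfrac1{\alpha(m+1)}$, then it has an $\alpha$-efficient randomized algorithm under either type of shock.*

The proof is given in Appendix G. Together with Theorem 2, it immediately gives the following.

**Corollary 1.** *Consider the price–supply pattern under a common shock.*

1. *Expected polynomial time is attainable for every fixed $m$ if and only if $\sigma=0$.*
2. *If $\sigma>1/2$, expected polynomial time is attainable exactly when $m\le2$.*
3. *If $\sigma=1$, then for every $m\ge2$ the largest attainable $\alpha\in(0,1]$ is $1/(m-1)$, and Algorithm 1 attains it.*

## VI. Concluding Remarks

For a fixed number of resources, an exact VCG auction can run in smoothed polynomial time with unperturbed demands. Noisy prices and one random supply factor suffice. For $m\ge2$, neither suffices alone unless $\mathrm{NP}=\mathrm{RP}$.

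Our guarantees are theoretical, and the degree of the polynomial grows with $m$. One question remains open. Theorem 5(i) uses the correlation between capacities, and we do not know whether the price–supply pattern admits expected polynomial time under independent shocks when $m\ge3$.

## Appendix A. Proof of Lemma 1

Let $x\in\mathcal P(w,z)$ accept a bid $i\in\mathcal B_w$. If some $y\in S(w-1,z-\tilde R_i)$ dominated $x-e_i$, then $y+e_i\in S(w,z)$ would dominate $x$. Indeed, adding $e_i$ preserves linear and lexicographic comparisons. Hence $x-e_i\in\mathcal P(w-1,z-\tilde R_i)$. If $x$ accepts no bid of $w$, the same argument gives $x\in\mathcal P(w-1,z)$.

The set (3) therefore contains $\mathcal P(w,z)$, and it is contained in $S(w,z)$. Dominance is a strict partial order on a finite set, so every other element of $S(w,z)$ is dominated by an element of $\mathcal P(w,z)$. This proves the first claim.

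A maximizer over $F_k$ lies in some $S(W,z)$ with $z\in\Gamma_k$, since all capacities are at most 1. Choose an element of $\mathcal P(W,z)$ that equals or dominates it. This element has the same rounded load on $J$, no larger load on any other resource, and no smaller price. It is thus also a maximizer over $F_k$. ∎

## Appendix B. Proof of Lemma 2

If $I=\emptyset$, then $f_\eta=0$. Otherwise, let $y=x^*(c+\eta\mathbf 1_I)$.

*Common shock.* Put

$$S=\{x\in X:R^j\cdot x\le c_j\ \ \forall j\in U\setminus I\},\qquad \lambda(x)=\max_{j\in I}R^j\cdot x.$$

Let $\prec_\lambda$ order allocations by increasing $\lambda$. Neither $S$ nor $\prec_\lambda$ is random.

We claim that $y\in\mathrm{Par}(S,\prec_\lambda)$. Suppose that $y'\in S$ dominates $y$. Then $\lambda(y')\le\lambda(y)\le t+\eta$, and $y'$ has no larger load than $y$ on any noisy row. Hence $y'\in F(c+\eta\mathbf 1_I)$. Since $b\cdot y'\ge b\cdot y$, this contradicts the uniqueness of the optimum.

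If $y\notin F(c)$, then $t\in[\lambda(y)-\eta,\lambda(y))$. The set $\mathrm{Par}(S,\prec_\lambda)$ depends only on $\xi$, which is independent of $t$. A union bound over this set gives

$$f_\eta(\xi)\le\phi\eta\,|\mathrm{Par}(S,\prec_\lambda)|.$$

Both assertions now follow from Proposition 1.

*Independent shocks.* For $j\in I$, let $\prec_j$ order allocations by increasing $R^j\cdot x$, and put

$$S_j=\{x\in X:R^h\cdot x\le(c+\eta\mathbf 1_I)_h\ \ \forall h\in U\setminus\{j\}\}.$$

The same argument shows that $y\in\mathrm{Par}(S_j,\prec_j)$. This set does not depend on $c_j$. If $y\notin F(c)$, then $c_j\in[R^j\cdot y-\eta,R^j\cdot y)$ for some $j\in I$. Conditioning on everything except $c_j$, we obtain

$$f_\eta(\xi)\le\phi\eta\sum_{j\in I}\mathbb E_c\,|\mathrm{Par}(S_j,\prec_j)|.$$

By the Cauchy–Schwarz inequality,

$$\mathbb E f_\eta^2\le m\phi^2\eta^2\sum_{j\in I}\mathbb E_c\,\mathbb E_\xi\,|\mathrm{Par}(S_j,\prec_j)|^2 .$$

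For each fixed $c$, the set $S_j$ is fixed and Proposition 1 applies. The last two displays give the two assertions. ∎

## Appendix C. Proof of Theorem 2

Correctness follows from Lemma 1 and (2). We first bound the time $\tau$ obtained by counting each comparison involving noisy data as one step. We then account for the bits that these comparisons read. Write $\|V\|_2=(\mathbb EV^2)^{1/2}$.

*Cost of one stage.* Each set (3) combines at most $N+1$ lists, and each list is used at most $N+1$ times. With pruning by pairwise comparison, stage $k$ costs at most

$$\tau_k=L^{O(1)}\sum_{w=0}^W\sum_{z\in\Gamma_k}\big(1+|\mathcal P(w,z)|\big)^2.$$

This bound depends on $\xi$ but not on $c$.

If $u\ge1$, the prices are noisy, and neither $S(w,z)$ nor $\prec$ is random. Proposition 1 then bounds the fourth moment of each list size by $\mathrm{poly}$. If $u=0$, condition on $b$. Then $y\prec x$ already implies $b\cdot y\ge b\cdot x$, so Proposition 1 applies to the $m$ noisy rows and gives the same conclusion. By the triangle inequality,

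$$\|\tau_k\|_2\le2^{k|J|}\,\mathrm{poly}.$$

*Sum over the stages.* If $J=\emptyset$, then $F_1=F(c)$. The first stage returns, and $\mathbb E\tau\le\mathrm{poly}$.

Otherwise $\alpha=1/|J|$ and the prices are noisy. Suppose that $x^*(c+\eta_k\mathbf 1_I)\in F(c)$. By (2), this allocation is the unique maximizer over $F_k$, so the algorithm returns by stage $k$. Given $\xi$, it therefore continues past stage $k$ with probability at most $f_{\eta_k}(\xi)$. Since $\alpha\le1$,

$$\mathbb E\tau^\alpha\le\mathbb E\tau_1^\alpha+\sum_{k=1}^{N-1}\mathbb E\big[\tau_{k+1}^\alpha f_{\eta_k}\big]+2^NL^{O(1)}\,\mathbb Ef_{\eta_N}.$$

The Cauchy–Schwarz inequality, Jensen's inequality and Lemma 2 give

$$\mathbb E\big[\tau_{k+1}^\alpha f_{\eta_k}\big]\le\|\tau_{k+1}\|_2^\alpha\,\|f_{\eta_k}\|_2\le2^{k+1}\cdot N2^{-k}\cdot\mathrm{poly}.$$

The last term is also polynomial, because $\mathbb Ef_{\eta_N}\le N2^{-N}\,\mathrm{poly}$. Hence $\mathbb E\tau^\alpha\le\mathrm{poly}$.

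*Bit cost.* Every comparison involving noisy data asks for the sign of an expression of one of the forms

$$b\cdot v,\qquad R^j\cdot v,\qquad R^j\cdot x-c_j,\qquad g-c_j.$$

Here $v\in\{-1,0,1\}^N$, $x\in X$, and $g\in[0,1]$ is a multiple of $2^{-N}$. There are at most $4m3^N$ such expressions. Those containing no noisy number are evaluated exactly. Each remaining one contains a noisy number with coefficient $\pm1$ that is independent of its other terms, so it has density at most $\phi$.

Let $\Lambda$ be the least nonnegative integer such that all these remaining expressions have absolute value at least $2^{-\Lambda}$. Then

$$\Pr[\Lambda>\ell]\le8m\phi\,3^N2^{-\ell}.$$

Each sign is determined by reading $\Lambda+O(1+\log N)$ bits of each number, so $T\le(L+\Lambda)^{O(1)}\tau$. Also, $\tau\le2^{CN}L^{O(1)}$ always holds, for an integer constant $C$.

The event $\Lambda\le(C+2)N$ contributes at most $\mathrm{poly}\cdot\mathbb E\tau^\alpha$ to $\mathbb ET^\alpha$. Its complement contributes at most

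$$\sum_{\ell>(C+2)N}(L+\ell)^{O(1)}\,2^{CN}\cdot8m\phi\,3^N2^{1-\ell}\le\mathrm{poly}.\qquad∎$$

## Appendix D. Proof of Theorem 4

We reduce from Vertex Cover in graphs of maximum degree three, which is NP-complete [23]. Let the graph have $n$ vertices and $\ell\ge1$ edges, numbered $0,\dots,\ell-1$. Let the requested cover size be $k$, with $1\le k\le n$.

*Step 1: a small gap.* Put $M=2k(k+1)\ell$ and $Y=M^\ell$. For every vertex $v$ and every choice of digits $a_e\in\{0,\dots,M-1\}$ for the edges $e$ incident to $v$, create the number

$$Y+\sum_{e\ni v}a_eM^e\ \in[Y,2Y).$$

Let $g$ be the count of these numbers, so that $4k\le M\le g\le nM^3$. Add $2g$ copies of $Y$, and call the resulting multiset $A_0$. Its total $S$ satisfies $3gY\le S<4gY$. Put

$$P=S-2kY+1,\qquad\text{so that}\qquad10kY<P\le4gY.$$

**Claim.** *If there is a cover of size $k$, then $\Sigma(A_0)$ contains the $P$ consecutive integers $kY,\dots,S-kY$. Otherwise $|\Sigma(A_0)|\le(1-\frac1{4g})P$.*

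Suppose that such a cover exists, and assign each edge to one of its endpoints in the cover. Take an integer $y\in[kY,S/2]$ and write $y=jY+y'$, with $k\le j<2g$ and $0\le y'<Y$. For each cover vertex, select the number whose digits equal the base-$M$ digits of $y'$ on the edges assigned to that vertex, and are zero on its other edges. These $k$ numbers sum to $kY+y'$. Adding $j-k$ copies of $Y$ gives $y$. Complementary subsets give the integers in $[S/2,S-kY]$.

Now suppose that no such cover exists. A subset sum below $(k+1)Y$ has at most $k$ terms, so some edge $e$ is incident to none of the vertices used. Modulo $M^{e+1}$, each term is less than $M^e$. The digit of the sum in position $e$ is therefore less than $k$. The number of integers in $[0,(k+1)Y)$ with such a digit, in one of the $\ell$ positions, is at most

$$(k+1)Y\cdot\frac{\ell k}{M}=\frac Y2.$$

By complementation, the interval $(S-(k+1)Y,S]$ also contains at most $Y/2$ subset sums. The two intervals are disjoint, so

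$$|\Sigma(A_0)|\le S+1-2(k+1)Y+Y=P-Y\le\Big(1-\frac1{4g}\Big)P.$$

This proves the claim.

*Step 2: amplification.* Put $r=(32g^2)^{\lceil1/\gamma\rceil}$, $V=P^r$ and $H=rV$. Note that $H$ is even. Let $A$ be the multiset union of

$$A_0,\ PA_0,\ \dots,\ P^{r-1}A_0$$

and $r$ copies of $V$. The construction takes polynomial time. We have $N=(3g+1)r\le4gr$ and $N^\gamma\ge32g^2$, and hence

$$\frac r{4g}\ge\frac N{16g^2}\ge2N^{1-\gamma}.$$

Since $2Y\le P$, every element of $A$ is at most $V=H/r\le H/N^{1-\gamma}$.

If a cover exists, the claim and base-$P$ expansion show that the scaled copies of $A_0$ generate $V$ consecutive sums. These start at

$$s_0=kY\,\frac{V-1}{P-1}<V.$$

With the copies of $V$, we obtain every integer in $[s_0,s_0+(r+1)V)$. This interval contains $[V,rV]\supseteq[H/2,H]$.

If no cover exists, then

$$|\Sigma(A)|\le(r+1)\,|\Sigma(A_0)|^r\le2He^{-r/(4g)}\le2He^{-2N^{1-\gamma}}\le2^{-N^{1-\gamma}}H.\qquad∎$$

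## Appendix E. Proof of Lemma 3

Since $Q^h>Z$, each list entry $a$ has a base-$Q$ digit vector $d(a)\in\{0,\dots,Q-1\}^h$. The chosen entries sum to $Z$ exactly when their digit vectors sum to some

$$z\in\{0,\dots,n(Q-1)\}^h\quad\text{with}\quad\sum_{j=1}^hz_jQ^{j-1}=Z.$$

Given $z_1,\dots,z_{j-1}$, this equation determines $z_j$ modulo $Q$, which leaves at most $n$ choices. There are thus at most $n^h$ such vectors, and they can be listed in polynomial time.

For each $z$, create an auction with one user per list and one bid per entry. The demands of entry $a$ and the capacities are, respectively,

$$\big(d(a),\ hQ-\|d(a)\|_1\big)\qquad\text{and}\qquad\kappa=\big(z,\ nhQ-\|z\|_1\big).$$

Any $n$ bids have total demand $nhQ=\|\kappa\|_1$, summed over all resources. They therefore fit if and only if every constraint is tight, that is, if and only if their digit vectors sum to $z$. ∎

Whenever we use these auctions, we draw the prices independently and uniformly from $[1-\beta,1]$, where $\beta$ is the power of two in $(\frac1{4n},\frac1{2n}]$. Their densities are at most $4n$. Any $n$ bids are worth at least $n-\frac12$, and fewer bids are worth at most $n-1$. Hence, for every price draw, *an optimal allocation serves all $n$ users whenever this is feasible*.

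## Appendix F. Proof of Theorem 1

Theorem 2 proves tractability under (a) or (b). Now suppose that some other pattern has an algorithm with $\mathbb ET^\alpha\le q$, where $q$ is a polynomial in $L$ and $\phi$. Stopped after $(10q)^{1/\alpha}$ steps, it finds an optimum with probability at least $4/5$.

Each reduction below uses one or two resources and makes the others redundant. For a redundant resource, an adversarial row is zero, and a noisy row has entries uniform on $[0,2^{-\lceil\log_2(2N)\rceil}]$. Its capacity is 1 if adversarial. All noisy capacities are uniform on $[1/2,1]$. Every noisy number is uniform on a dyadic interval, so its bits can be generated on demand, and $\phi$ is polynomial in the input length.

Since neither (a) nor (b) holds, one of three cases applies.

*Case 1: the prices are adversarial, and some resource has adversarial demands and capacity.* Setting the prices equal to these demands encodes Subset Sum directly.

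*Case 2: the prices are adversarial, and some resource has adversarial demands and a noisy capacity $t$.* Take an instance $(A,H)$ of Theorem 4 with $\gamma=1/2$. For each $a\in A$, create a user with one bid of price and demand $a/H$. Run the truncated algorithm, and accept if the selected elements sum to $\lfloor tH\rfloor$. This integer is determined by polynomially many bits of $t$, except with exponentially small probability.

In the Yes case, every optimum has this sum, so we accept with probability at least $4/5-o(1)$. In the No case, $\lfloor tH\rfloor$ is a subset sum with probability at most $2\cdot2^{-\sqrt N}$.

*Case 3: the prices are noisy, and two resources have adversarial demands and capacities.* Apply Lemma 3 with $h=1$ to a Subset Sum instance, and divide the demands and capacities by $nQ$. Use the prices of Appendix E. Accept if the truncated algorithm returns a feasible allocation serving all users. A solvable instance is accepted with probability at least $4/5$, and an unsolvable one is never accepted.

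Each case gives $\mathrm{NP}\subseteq\mathrm{BPP}$, which implies $\mathrm{NP}=\mathrm{RP}$ [24]. ∎

## Appendix G. Proof of Theorem 5

*Part (i).* Apply Lemma 3 with $h=m-1$ to an MSS instance, and use the prices of Appendix E. In an auction with integer capacities $\kappa$, divide row $j$ by $\kappa_j+\frac12$, and let the common capacity $t$ be uniform on $[1/2,1]$. Both $L$ and $\phi$ are polynomial in the MSS input length. The assumed algorithm thus has $\mathbb ET^\alpha\le q$, for a polynomial $q$ in that length.

Let $\nu$ be the least power of two with $\nu\ge2(nhQ+1)$. Let $G$ be the event $t\ge1-1/\nu$, which has probability $2/\nu$. On $G$,

$$\kappa_j\le t\big(\kappa_j+\tfrac12\big)<\kappa_j+1\qquad\forall j\in[m].$$

Since the unscaled demands are integers, the feasible allocations are then exactly those of Lemma 3. Moreover,

$$\mathbb E[T^\alpha\mid G]\le q\nu/2.$$

We sample $t$ conditionally on $G$ by setting its first $\log_2\nu$ bits to 1. Run the algorithm for $(5q\nu)^{1/\alpha}$ steps. It times out with probability at most $1/10$ and errs with probability at most $1/10$.

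Do this for each of the at most $n^h$ auctions, and accept if some run returns a feasible allocation serving all users. A solvable instance is accepted with probability at least $4/5$, and an unsolvable one is never accepted. As $\nu=O(nZ^{1/h})$, the total time is $Z^{1/(\alpha h)}$ times a polynomial. Hence $\sigma\le1/(\alpha(m-1))$.

*Part (ii).* Put $s=1/(\alpha(m+1))$. Since $s>\sigma$, MSS has an algorithm running in time $Z^s$ times a polynomial. We again use stages $k=1,\dots,N$, followed by exhaustive search. This time we round all the data:

$$\bar b_i=\lfloor2^kb_i\rfloor,\qquad\bar R_i^j=\lfloor2^kR_i^j\rfloor,\qquad\bar c_j=\lfloor2^kc_j\rfloor.$$

The set $\bar F_k=\{x\in X:\bar R^j\cdot x\le\bar c_j\ \forall j\}$ satisfies (2) in place of $F_k$, with $I=[m]$.

Stage $k$ finds a maximizer $x$ of $\bar b\cdot x$ over $\bar F_k$. It returns $x$ if $x\in F(c)$ and

$$\bar b\cdot y\le\bar b\cdot x-N\qquad\text{for all }y\in\bar F_k\setminus\{x\}. \tag{4}$$

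A returned allocation is optimal, because (4) gives $2^kb\cdot y\le\bar b\cdot y+N\le2^kb\cdot x$.

*Cost of one stage.* Consider the following query, for an integer $0\le v\le N2^k$: is there a $y\in\bar F_k$, with prescribed values on some coordinates, such that $\bar b\cdot y\ge v$? We find $x$ by binary search on $v$ and by fixing coordinates one at a time. We test (4) by maximizing subject to $y_i\ne x_i$, for each $i$. This takes polynomially many queries.

Let $B$ be the least power of two exceeding $N2^k$. A query is equivalent to the $m+1$ equations

$$\bar b\cdot y+s_0=v+B-1,\qquad\bar R^j\cdot y+s_j=\bar c_j\quad(j\in[m]),$$

with slacks $s_0,\dots,s_m\in\{0,\dots,B-1\}$. Each side of each equation is less than $2B$, so the equations can be combined into one in base $2B$ without carries. Each user gives a list of its permitted choices, and each binary digit of a slack gives a two-element list. After entries exceeding the target are discarded, this is an MSS instance with target below $(2B)^{m+1}$. Stage $k$ therefore costs at most

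$$2^{ks(m+1)}\,\mathrm{poly}=2^{k/\alpha}\,\mathrm{poly}.$$

Counting comparisons of noisy data as single steps, the whole algorithm always takes at most $2^{CN}L^{O(1)}$ steps, for an integer constant $C\ge4$. Polynomially many repetitions of each query reduce the probability of any wrong answer to $2^{-CN}$. The algorithm thus meets the correctness requirement, and runs with a wrong answer contribute only $\mathrm{poly}$ to the moment.

*Probability of continuing.* Assume that all queries are answered correctly. Let $x'=x^*(c+\eta_k\mathbf 1_I)$. Let $\Delta$ be the difference between the two largest values of $b\cdot y$ on $F(c+\eta_k\mathbf 1_I)$, with $\Delta=\infty$ if this set has one element.

Suppose that $x'\in F(c)$ and $\Delta\ge2\eta_k$. Then every other $y\in\bar F_k$ satisfies

$$\bar b\cdot y\le2^kb\cdot y\le2^kb\cdot x'-2N\le\bar b\cdot x'-N,$$

so stage $k$ returns $x'$. By Lemma 2, $x'\notin F(c)$ has probability at most $\eta_k\,\mathrm{poly}$.

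To bound the probability that $\Delta<2\eta_k$, fix $c$ and use the isolation argument of [25], [5]. The two best allocations differ in some coordinate $i$. For this $i$, the best value with $y_i=1$ minus the best value with $y_i=0$ equals $\pm\Delta$. For each fixed $i$ for which both values exist, their difference is $b_i$ plus a quantity independent of $b_i$. A union bound over $i$ gives

$$\Pr[\Delta<2\eta_k]\le4N\phi\eta_k.$$

The algorithm therefore continues past stage $k$ with probability at most $2^{-k}\,\mathrm{poly}$. The $\alpha$th power of the cost of stage $k+1$ is at most $2^{k+1}\,\mathrm{poly}$, and exhaustive search costs $2^N\,\mathrm{poly}$. Summing over the stages bounds the $\alpha$th moment by $\mathrm{poly}$. The rounded noisy data are read directly from their first $k$ bits, and the bit-cost argument of Appendix C covers the remaining comparisons. ∎
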